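# A Critical Radius for the Trade-off between Adversarial Robustness and Actionable Explanations

Claude

*Autonomous unpublished manuscript*

## Abstract

Models that make consequential decisions are expected to resist small attacks and to tell rejected individuals how to obtain a better outcome. Krishna, Agarwal and Lakkaraju found that adversarial training raises the cost and lowers the validity of such recourse. We determine the smallest training radius at which this can happen for fully expressive models trained on smooth populations. For $\ell_\infty$ attacks of radius $\epsilon$ in dimension $d$, the critical radius has order $d^{-3/2}$. Below it, the gradient-based recourses of the robust and non-robust models differ by $O(d\epsilon^{2/3})$ in mean square, and this rate is optimal in both parameters. At $\epsilon=Cd^{-3/2}$, we construct populations on which validity falls from almost one to almost zero and cost rises by an arbitrarily large factor. In these examples the two models have nearly equal scores on nearly all data, and no attack moves the non-robust score by more than $O(1/d)$. Adversarial training can therefore destroy recourse at a radius $d$ times smaller than the one at which attacks begin to matter.

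## 1 Introduction

When a model denies someone a loan, an actionable explanation, or *recourse*, tells that person which changes would reverse the decision. The same model is often trained adversarially, so that very small changes do not reverse its decisions. A practitioner who wants both properties needs to know how large the training radius can be before recourse suffers.

Krishna, Agarwal and Lakkaraju (2023) studied this question through the *cost* and *validity* of recourses for robust and non-robust models. Their experiments show that both deteriorate as the radius $\epsilon$ grows. For linear models, the radius enters their bounds as $\epsilon\sqrt d$, the largest Euclidean length of an $\ell_\infty$ attack. For wide networks, they bound the distance between the two recourses by the sum of the reciprocal gradient norms. That bound does not vanish as $\epsilon\to0$. One might hope to replace it by a bound that is small whenever $\epsilon\sqrt d$ is small, since attacks then barely change a Lipschitz score.

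**Present work.** We show that no such bound exists, and we find the right one. We idealize a wide network trained on ample data as an exact minimizer of the population logistic risk over all functions. The class log-densities have first and second derivatives bounded independently of $d$. The effect of adversarial training is then governed by
$$\theta=d\,\epsilon^{2/3}.$$

i) The input gradients of the two models, and the recourses computed from them, differ by $O(\theta)$ in mean square. This holds for every robust minimizer, and the rate is attained (Theorems 1 and 2).

ii) When $\theta\to0$, recourse that works with a margin for the non-robust model also works for the robust one (Theorem 3).

iii) When $\theta$ is a large constant, recourse can fail for almost every rejected individual (Theorem 4). In our example the non-robust score has no critical points, so gradient ascent succeeds from everywhere. The robust score has a wide valley that no local search can cross.

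## 2 Related Work

**Algorithmic Recourse.** Recourse methods follow the gradient of the score (Wachter, Mittelstadt and Russell 2018), sample around the input (Laugel et al. 2017), or search a latent space (Pawelczyk, Broelemann and Kasneci 2020). Pawelczyk et al. (2022) analyze a closed form for the first kind of method under a linear approximation. We use the version of it that appears in Theorem 2 of Krishna et al.

**Adversarial Examples and Robustness.** At the population level, adversarial training (Madry et al. 2018) is dual to a transport problem (Pydi and Jog 2020). We use the duality theorem of Frank and Niles-Weed (2024) for surrogate losses. Bungert, García Trillos and Murray (2023) relate adversarial training to total variation regularization, which is known to remove fine oscillations (Meyer 2001).

The closest quantitative results concern the Hausdorff distance between robust and Bayes classifiers. Morris and Murray (2024) prove a rate of $O(\epsilon^{1/(d+2)})$. Morris, Murray and Stinson (2026) obtain $O(\sqrt\epsilon)$ or $O(\epsilon)$, depending on the regularity of the Bayes classifier. Our Lemma 1 is a comparison argument in this tradition. The position of the boundary, however, does not control the gradient of the score, which is what recourse methods follow. We know of no earlier rate for that gradient, or of an earlier threshold in the dimension.

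**Intersections between Adversarial ML and Model Explanations.** Hardy, Yetukuri and Liu (2023) show empirically that instance-dependent radii can preserve cheap recourse. Lunk et al. (2026) explain the sparsity of robust saliency maps through a limit of vanishing radius. Tsipras et al. (2019) show that robust models discard many weakly predictive features at radius of order $d^{-1/2}$. Our example borrows their idea of aggregating weak features. Our features oscillate, which lets a radius of order $d^{-3/2}$ erase them.

## 3 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\sigma(t)=1/(1+e^{-t})$, and $\ell(t)=\log(1+e^{-t})$. A *population* consists of measures $P_\pm$ on $\mathbb R^d$ with densities $p_\pm=e^{V_\pm}$, one for each label, such that $P=P_++P_-$ is a probability measure. It is *$L$-regular*, for $L\ge1$, if $V_\pm\in C^2$ and
$$\|\nabla V_\pm\|\le L,\qquad \|\nabla^2V_\pm\|\le L\qquad\text{everywhere.}$$
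A model $f$ accepts $x$ if $f(x)>0$.

**Adversarially Robust Models.** The adversarial risk of a Borel function $f$ is
$$\mathcal R_\epsilon(f)=\int\sup_{\|h\|_\infty\le\epsilon}\ell(f(x+h))\,dP_+(x)+\int\sup_{\|h\|_\infty\le\epsilon}\ell(-f(x+h))\,dP_-(x).$$
The *non-robust model* is the log-odds $f_{\rm NR}=V_+-V_-$, which minimizes $\mathcal R_0$. Its gradient and Hessian have norm at most $2L$. A *robust model* $f_{\rm R}$ is any minimizer of $\mathcal R_\epsilon$. One always exists (Frank and Niles-Weed 2024).

**Algorithmic Recourse.** A recourse $\zeta$ for a rejected $x$ has cost $\|\zeta\|$ and is *valid* if $f(x+\zeta)>0$. We write $c_f(x)$ for the infimum of the costs of valid recourses. No method can return a valid recourse that costs less.

**Score Counterfactual Explanations (SCFE).** Given a target score $s>0$ and a penalty $\lambda>0$, SCFE minimizes $(f(x+\zeta)-s)^2+\lambda\|\zeta\|^2$. Linearizing $f$ at $x$ gives the closed form
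$$\zeta_f(x)=\frac{s-f(x)}{\lambda+\|\nabla f(x)\|^2}\,\nabla f(x).\tag{1}$$
We abbreviate it to $\zeta_{\rm R}$ or $\zeta_{\rm NR}$, and similarly write $c_{\rm R},c_{\rm NR}$. Where $f_{\rm R}$ is not differentiable, any measurable choice may replace its gradient.

**Local Search.** A *$\rho$-local recourse* for $x$ is a finite sequence from $x$ to an accepted point, with steps of length at most $\rho$, along which the score never falls below $f(x)$. This covers hill climbing. It also covers every descent method for the SCFE objective that starts at $\zeta=0$ and takes such steps, whatever the values of $s$ and $\lambda$ and the distance penalty. Indeed, descent forces $|f(x+\zeta)-s|\le s-f(x)$.

## 4 Our Theoretical Analysis

We first bound the differences between the scores, gradients and recourses of the two models (Section 4.1). We then show that validity survives below the radius $d^{-3/2}$ and can collapse at that radius (Section 4.2).

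### 4.1 Cost Analysis

**Lemma 1** (Difference between non-robust and robust scores). *For an $L$-regular population with $\theta\le1$, every robust model satisfies*
$$\sup_x|f_{\rm R}(x)-f_{\rm NR}(x)|\le\Delta:=7L\theta .$$

*Proof sketch.* We compare the positive mass in a cube of side $\epsilon^{1/3}$ with the negative mass within distance $2\epsilon$ of it. See Appendix A.2. ∎

A uniform bound gives no control of gradients, and $f_{\rm R}$ is not assumed to be unique or continuous. The next result supplies that control.

**Theorem 1** (Difference between non-robust and robust gradients). *Let $\Gamma(x)=\min\{1,\|\nabla f_{\rm R}(x)-\nabla f_{\rm NR}(x)\|^2\}$ where $f_{\rm R}$ is differentiable, and $\Gamma(x)=1$ elsewhere. For an $L$-regular population with $\theta\le1$, every robust model satisfies*
$$\int\Gamma\,dP\le71L^2\theta .\tag{2}$$

*Proof sketch.* Duality matches positive and negative points at which the worst-case scores agree. Comparing second differences at matched points bounds the gradient error of the worst-case score. At the midpoint of a matched pair, $f_{\rm R}$ has the same gradient. We then change the matching so that the midpoints cover almost all of the population. See Appendix A.3. ∎

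**Theorem 2** (Sharp recourse difference for SCFE). *Fix $s,\lambda,B>0$ and let $\mathcal N=\{-B\le f_{\rm NR}\le0\}$. For an $L$-regular population with $\theta\le1$, every robust model satisfies*
$$\int_{\mathcal N}\|\zeta_{\rm R}-\zeta_{\rm NR}\|^2\,dP\le C(L,s,\lambda,B)\,\theta .\tag{3}$$
*Conversely, whenever $d\ge2$ and $0<\theta\le\min\{1,B/20\}$, there is a $3$-regular population on which the left sides of (2) and (3) are both at least $c(s,\lambda,B)\,\theta$, where $c>0$.*

*Proof sketch.* The upper bound follows from Lemma 1 and Theorem 1. For the lower bound we add $d-1$ oscillating features, which the robust model ignores exactly. See Appendices A.4 and A.5. ∎

*Implications:* The quantity $\|\zeta_{\rm R}-\zeta_{\rm NR}\|$ is the one that Krishna et al. estimate in order to bound the cost difference. In our setting its worst-case root mean square has order exactly $\sqrt d\,\epsilon^{1/3}$. This exceeds $\epsilon\sqrt d$ by a factor of $\epsilon^{-2/3}$.

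### 4.2 Validity Analysis

**Theorem 3** (Validity below the critical radius). *Consider an $L$-regular population with $\theta\le1$ and any robust model.*

*(a) For $\tau>0$, the individuals $x\in\mathcal N$ for whom $f_{\rm NR}(x+\zeta_{\rm NR})\ge\tau$ but $\zeta_{\rm R}$ is invalid for $f_{\rm R}$ have probability at most $C'(L,s,\lambda,B)\,\theta/\tau^2$.*

*(b) Suppose that $\|\nabla f_{\rm NR}\|\ge\gamma>0$ everywhere. Then $|c_{\rm R}-c_{\rm NR}|\le\Delta/\gamma$. For $\rho>2\Delta/\gamma$, every point has a step of length at most $\rho$ that raises $f_{\rm R}$ by at least $\gamma\rho-2\Delta$. In particular, every rejected individual has a $\rho$-local recourse under $f_{\rm R}$.*

*Proof sketch.* Part (a) is Markov's inequality. Part (b) follows the gradient flow of $f_{\rm NR}$. See Appendix A.6. ∎

All of these error terms vanish when $\epsilon=o(d^{-3/2})$. Our main result shows that this range cannot be enlarged.

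**Theorem 4** (Collapse of validity at the critical radius). *For every $\delta\in(0,1)$ and $s,\lambda>0$ there are constants $L,C$ with the following property. Let $\epsilon=\epsilon_d\to0$ satisfy $\epsilon\ge Cd^{-3/2}$. For all large $d$ there is an $L$-regular population whose robust model is unique and smooth. There is also a set $U$ of individuals rejected by both models, with $P(U)\ge1/3$, that contains all but a $\delta$ fraction of those rejected by either model. Moreover:*

*(a) (The models look alike.) Both have accuracy at least $1-\delta$. We have $P(|f_{\rm R}-f_{\rm NR}|>\delta)\le\delta$ and $\mathcal R_\epsilon(f_{\rm NR})\le\mathcal R_\epsilon(f_{\rm R})+2L\epsilon\sqrt d$.*

*(b) (Non-robust recourse is valid and cheap.) We have $\|\nabla f_{\rm NR}\|\ge1/2$ everywhere, and gradient ascent with a small fixed step size reaches acceptance from every point. For $x\in U$,*
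$$f_{\rm NR}(x+\zeta_{\rm NR})\ge s/2,\qquad \|\zeta_{\rm NR}\|\le\delta .$$

*(c) (Robust recourse is invalid or expensive.) For $x\in U$, the recourse (1) is invalid for $f_{\rm R}$ under every choice of target and penalty, no $(1/\delta)$-local recourse exists, and $c_{\rm R}(x)\ge1/\delta$.*

*Proof sketch.* Write $x=(t,z_1,\dots,z_{d-1})$. Up to a vanishing error, the log-odds are
$$t+w^2\sum_i\Big[\cos\frac{z_i}{w}-2a(t)\sin^2\frac{z_i}{w}\Big],\qquad (d-1)w^2=K,$$
where $K$ is a large constant. The second term in the bracket changes the average of each wave but leaves its critical values fixed. This keeps $f_{\rm NR}$ free of critical points. A wave of amplitude $w^2$ and period $2\pi w$ can be erased by moving mass a distance $O(w^3)=O(d^{-3/2})$. The robust model therefore equals the average $t-Ka(t)$, which we choose to have a valley. See Appendix A.7. ∎

*Implications:* The example has the margin and the gradient lower bound required by Theorem 3, with constants independent of $d$. The critical radius therefore has order exactly $d^{-3/2}$, for cost, for closed-form SCFE, and for local search. At that radius $\epsilon\sqrt d=C/d$, so no dimension-free bound on the loss of validity or the rise in cost can vanish with $\epsilon\sqrt d$.

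The example also separates adversarial training from robustness itself. The non-robust model offers cheap recourse and has adversarial risk within $O(1/d)$ of the optimum. Adversarial training gives up that recourse to gain the last $O(1/d)$.

## 5 Conclusion

For fully expressive models on regular populations, the effect of adversarial training on recourse is governed by $d\epsilon^{2/3}$. When this quantity is small, gradients and recourses are stable at a rate that cannot be improved. When it is a large constant, recourse can collapse while accuracy, test scores and adversarial risk hardly change. Those three measurements therefore cannot certify that recourse has survived adversarial training. It remains open how much data and optimization a finite network needs before it shows this behavior.

## Appendix A: Proofs for Section 4

In A.1–A.3 we write $f=f_{\rm R}$, $f_0=f_{\rm NR}$, $b=\epsilon^{1/3}$ and $r=\epsilon\sqrt d$. Then $db^2=d\epsilon/b=\theta$, and $r\le\theta$ because $\theta\le1$. In these three subsections we also multiply $p_+$ and $p_-$ by a common constant so that $\beta:=p_-$ is a probability density. This changes neither model. A density and its measure share the same symbol.

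### A.1 Matching the two classes

Define the worst-case scores
$$u(x)=\inf_{\|h\|_\infty\le\epsilon}f(x+h),\qquad v(x)=\sup_{\|h\|_\infty\le\epsilon}f(x+h).$$
They are Lebesgue measurable and satisfy
$$u(x)\le f(m)\le v(x')\quad\text{whenever }\|x-m\|_\infty,\ \|x'-m\|_\infty\le\epsilon .\tag{4}$$
In particular, $u(x)\le v(x')$ whenever $\|x-x'\|_\infty\le2\epsilon$. Since the risk of $f$ is finite, $u>-\infty$ and $v<\infty$ almost everywhere. By (4), $f$ is finite everywhere, even if infinite values are allowed in the minimization. Hence $u$ and $v$ are finite almost everywhere.

We use the dual existence and complementary slackness theorems of Frank and Niles-Weed (2024, Section 4.1). For the logistic loss and a finite minimizer $f$, they give measures $P^*_\pm$, each coupled to $P_\pm$ with $\ell_\infty$ displacement at most $\epsilon$, such that
$$\int\ell(f)\,dP_+^*=\int\ell(u)\,dP_+,\qquad \int\ell(-f)\,dP_-^*=\int\ell(-v)\,dP_-,\qquad dP_+^*=e^f\,dP_-^*.\tag{5}$$
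The last identity expresses that $f$ minimizes the conditional logistic risk under $P_\pm^*$.

**Lemma 2** (Matching). *The function $\alpha=e^{-u}p_+$ is a probability density. There are random vectors $X\sim\alpha$ and $X'\sim\beta$ with $\|X-X'\|_\infty\le2\epsilon$ and $u(X)=v(X')$ almost surely. Both $u$ and $v$ agree almost everywhere with $2L$-Lipschitz functions.*

*Proof.* The loss $\ell$ is strictly decreasing. By (4) and (5), $f(m)=u(x)$ for almost every pair $(x,m)$ in the coupling of $P_+$ and $P_+^*$. Likewise, $f(m)=v(x')$ in the coupling of $P_-$ and $P_-^*$. Reweight the first coupling by $e^{-u(x)}=e^{-f(m)}$. Its marginals become $\alpha$ and $P_-^*$. Gluing it to the second coupling gives $(X,X')$.

Now fix $h\in\mathbb R^d$ and set
$$E=\{x:u(x+h)>u(x)+2L\|h\|\},\qquad E'=\{x:v(x+h)>v(x)+2L\|h\|\}.$$
We have $u(X\pm h)\le v(X'\pm h)$ and $u(X)=v(X')$. Thus $X\in E$ implies $X'\in E'$, and $X'\in E'+h$ implies $X\in E+h$. Consequently,
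$$e^{-L\|h\|}\alpha(E)\le e^{-L\|h\|}\beta(E')\le\beta(E'+h)\le\alpha(E+h).$$
On the other hand, $\alpha(x+h)<e^{-L\|h\|}\alpha(x)$ for almost every $x\in E$. So $E$ is null, and the display shows that $E'$ is null too. This holds for every $h$, and mollification gives the Lipschitz representatives. ∎

From now on $u$ and $v$ denote these representatives. By continuity, (4) still holds at every point.

### A.2 Proof for Lemma 1

Fix $x_0$. Let $S$ be an axis-parallel cube of side $b$ with a vertex at $x_0$, oriented so that $\langle\nabla f_0(x_0),x-x_0\rangle\ge0$ on $S$. Taylor's theorem gives $f_0\ge f_0(x_0)-L\theta$ on $S$.

Let $T$ be the dilation about the center of $S$ that maps $S$ onto $S+[-2\epsilon,2\epsilon]^d$. It moves points of $S$ by at most $2\epsilon$ in $\ell_\infty$, and its Jacobian is $(1+4\epsilon/b)^d\le e^{4\theta}$. Put $t=f_0(x_0)-\Delta$. For measurable $E\subset S$,
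$$\beta(TE)\le e^{4\theta+2Lr}\beta(E)\le e^{4\theta+2Lr+L\theta-f_0(x_0)}P_+(E)\le e^{-t}P_+(E).$$

Take $E=S\cap\{u<t\}$. If $X\in E$, then $X'\in TS$ and $u(T^{-1}X')\le v(X')=u(X)<t$, so $X'\in TE$. Hence
$$\int_Ee^{-u}\,dP_+=\alpha(E)\le\beta(TE)\le e^{-t}P_+(E),$$
which forces $E$ to be null. By continuity, $u(x_0)\ge t$. Since $x_0$ was arbitrary,
$$f\ge u\ge f_0-\Delta,\qquad\text{and therefore}\qquad\alpha\le e^\Delta\beta .\tag{6}$$
Exchanging the labels gives $f\le f_0+\Delta$. ∎

If $f_0$ is affine, there is no Taylor error and the side of $S$ can tend to infinity. The same proof then gives $|f-f_0|\le2L\epsilon\sqrt d$. The smaller critical radius is thus a nonlinear effect.

### A.3 Proof for Theorem 1

We need the following consequence of McCann's (1997) displacement convexity argument. The method is standard, and we include the proof.

**Lemma 3** (Midpoints). *Suppose that probability densities $\alpha,\beta$ have a coupling supported on $\{\|x-x'\|_\infty\le2\epsilon\}$. Suppose that a continuous function $\Omega$ satisfies $\sqrt{\alpha(x)\beta(x')}\le\Omega(\frac{x+x'}2)$ whenever $\|x-x'\|_\infty\le4\epsilon$. Then there is such a coupling whose midpoint has a density bounded by $\Omega$.*

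*Proof.* Restrict the given coupling to pairs in the ball of radius $N$. Its marginals $\alpha_N\le\alpha$ and $\beta_N\le\beta$ have equal mass and compact support. Consider optimal transport between them for the cost $J(x-x')$, where
$$J(h)=\|h\|^2+n\sum_i(|h_i|-2\epsilon)_+^4 .$$
This function is $C^2$ and uniformly convex.

By Gangbo and McCann (1996), the optimal plan is unique and is induced by a map $T(x)=x-(\nabla J)^{-1}(\nabla\varphi(x))$. Here $\varphi$ is an infimum of functions $J(\cdot-x')+\text{const}$ over a compact set of points $x'$, and the infimum at $x$ is attained at $x'=T(x)$. The same theorem with the marginals exchanged shows that $T$ is injective on a set of full $\alpha_N$-measure.

The midpoint map $(\mathrm{id}+T)/2$ is also injective on a set of full measure. To see this, suppose that two matched pairs have the same midpoint and displacements $h,h'$. Cyclical monotonicity gives $J(h)+J(h')\le2J(\frac{h+h'}2)$, so $h=h'$ and the pairs coincide.

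The function $\varphi$ is locally semiconcave, so $\nabla\varphi$ is approximately differentiable almost everywhere by Alexandrov's theorem. At such a point $\nabla^2\varphi\preceq H:=\nabla^2J(x-Tx)$. Thus $DT=H^{-1}(H-\nabla^2\varphi)$ has nonnegative real eigenvalues, and
$$\det\frac{I+DT}2\ge\sqrt{\det DT}.$$
Apply the change-of-variables formula for injective, approximately differentiable maps (Ambrosio, Gigli and Savaré 2008, Lemma 5.5.3). It gives $\det DT=\alpha_N(x)/\beta_N(Tx)>0$ for $\alpha_N$-almost every $x$. It then shows that the density of the midpoint at $(x+Tx)/2$ is
$$\frac{\alpha_N(x)}{\det\frac{I+DT}{2}}\le\sqrt{\alpha_N(x)\beta_N(Tx)} .$$
So the pairs with $\|x-Tx\|_\infty\le4\epsilon$ have midpoint density at most $\Omega$.

The restricted coupling has cost at most $4d\epsilon^2$ for every $n$. Hence, for each $\eta>0$, the mass that $T$ moves farther than $2\epsilon+\eta$ in $\ell_\infty$ tends to zero as $n\to\infty$. A subsequential weak limit therefore couples $\alpha_N$ and $\beta_N$ within $2\epsilon$ and has midpoint density at most $\Omega$. Finally, take a subsequential weak limit as $N\to\infty$. The couplings are tight because their marginals are dominated by $\alpha$ and $\beta$. ∎

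**Step 1: the gradient of the worst-case score.** Almost surely $u$ is differentiable at $X$ and $v$ is differentiable at $X'$. The function $h\mapsto v(X'+h)-u(X+h)$ is nonnegative and vanishes at $0$. Hence
$$\xi:=\nabla u(X)=\nabla v(X').$$
Put $D=\xi-\nabla f_0(X)$. Note that $\|\xi\|\le2L$, $\|X-X'\|\le2r$, and $\nabla\alpha=\alpha(\nabla V_+-\nabla u)$.

The same nonnegativity gives
$$u(X+h)+u(X-h)-2u(X)\le v(X'+h)+v(X'-h)-2v(X').$$
The expectation of the left side equals $-\int(\alpha(x+h)-\alpha(x))(u(x+h)-u(x))\,dx$, and similarly on the right. Take $h=\eta e_i$, divide by $\eta^2$, let $\eta\to0$, and sum over $i$. Dominated convergence applies because $u$, $v$, $\log\alpha$ and $\log\beta$ are Lipschitz. We obtain
$$\mathbb E\langle\xi-\nabla V_+(X),\xi\rangle\le-\mathbb E\langle\nabla V_-(X'),\xi\rangle,$$
and therefore
$$\mathbb E\langle D,\xi\rangle\le\mathbb E\langle\nabla V_-(X)-\nabla V_-(X'),\xi\rangle\le4L^2r .\tag{7}$$

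Next let $F(x)=\mathbb E\,\nabla f_0(x+bW)$, where $W$ is a standard Gaussian vector. The field $F$ is bounded by $2L$, is $2L$-Lipschitz, and satisfies $\|F-\nabla f_0\|^2\le4L^2\theta$. Gaussian integration by parts gives
$$\operatorname{div}F(x)=b^{-1}\,\mathbb E\langle\nabla f_0(x+bW),W\rangle ,$$
so $\operatorname{div}F$ is $(2L\sqrt d/b)$-Lipschitz. Thus $A=\operatorname{div}F+\langle\nabla V_-,F\rangle$ is bounded and $(2L\sqrt d/b+4L^2)$-Lipschitz.

Integrating by parts against $\beta$ gives $\mathbb EA(X')=0$. Integrating by parts against $\alpha$ gives $\mathbb EA(X)=\mathbb E\langle D,F(X)\rangle$. Hence
$$|\mathbb E\langle D,F(X)\rangle|\le2r\big(2L\sqrt d/b+4L^2\big)=4L\theta+8L^2r .\tag{8}$$
Write $D=\xi-F(X)+(F-\nabla f_0)(X)$. By (7) and (8),
$$\mathbb E\|D\|^2\le12L^2r+4L\theta+\tfrac12\mathbb E\|D\|^2+2L^2\theta .$$
Since $r\le\theta$ and $L\ge1$, this yields
$$\int\|\nabla u-\nabla f_0\|^2\,d\alpha\le36L^2\theta .\tag{9}$$

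**Step 2: the gradient of the model.** If $\|x-x'\|_\infty\le4\epsilon$ and $m=(x+x')/2$, then (6) gives
$$\sqrt{\alpha(x)\beta(x')}\le e^{\Delta/2+2Lr}\beta(m)\le e^\Delta\beta(m).$$
By Lemma 3 there are $Y\sim\alpha$ and $Y'\sim\beta$ with $\|Y-Y'\|_\infty\le2\epsilon$ whose midpoint $M$ has density at most $e^\Delta\beta$.

By Lemma 2, $u(Y)$ and $v(Y')$ have the same law. Since $u(Y)\le v(Y')$, they are almost surely equal. By (4),
$$u(Y+h)\le f(M+h)\le v(Y'+h)\qquad\text{for all }h.$$
Almost surely the outer functions are differentiable at $h=0$ and touch there. So $f$ is differentiable at $M$, with $\nabla f(M)=\nabla u(Y)$. Also $\|\nabla f_0(M)-\nabla f_0(Y)\|\le2Lr\le2L\sqrt\theta$. With (9), this gives $\mathbb E\,\Gamma(M)\le64L^2\theta$. Therefore
$$\int(1-\Gamma)\,d\beta\ge e^{-\Delta}\big(1-\mathbb E\,\Gamma(M)\big)\ge1-\Delta-64L^2\theta .$$
This proves (2) conditionally on the negative label. Exchanging the labels proves it conditionally on the positive label, and averaging completes the proof. ∎

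### A.4 Populations with a prescribed robust model

Both lower bounds use the following construction. Write $x=(t,z)\in\mathbb R\times\mathbb R^k$ with $k=d-1$.

**The first feature.** Take a smooth function $g$, a smooth positive probability density $q$, and a smooth $\chi:\mathbb R\to[-1,1]$. Assume that the maps $t\mapsto t\pm\epsilon\chi(t)$ are increasing diffeomorphisms and that, for all $t$,
$$g(t)=\min_{|h|\le\epsilon}g(t+\epsilon\chi(t)+h)=\max_{|h|\le\epsilon}g(t-\epsilon\chi(t)+h).\tag{10}$$
Let $q_\pm$ be the density of the image of $q(t)\sigma(\pm g(t))\,dt$ under $t\mapsto t\pm\epsilon\chi(t)$.

**The oscillating features.** Let $0<w\le1/3$. Let $\nu$ be the convolution of the density $(w/\pi)\operatorname{sech}(wy)$ with the uniform law on $[-\pi w,\pi w]$. It is even and log-concave, and it satisfies $|\nu'|\le w\nu$ and $|\nu''|\le w^2\nu$. If $y\sim\nu$, then $y/w$ is uniform modulo $2\pi$. For $|a|\le1/8$ define
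$$\psi(a,\phi)=\cos\phi-2a\sin^2\phi,\qquad Z(a)=\frac1{2\pi}\int_0^{2\pi}e^{w^2\psi(a,\phi)}\,d\phi,$$
$$\nu_a(y)=\nu(y)\,\frac{e^{w^2\psi(a,y/w)}}{Z(a)} .$$
Each $\nu_a$ is a probability density. Given a smooth function $a:\mathbb R\to[-1/8,1/8]$, set
$$p_-(t,z)=q_-(t)\prod_i\nu(z_i),\qquad p_+(t,z)=q_+(t)\prod_i\nu_{a(t)}(z_i).\tag{11}$$

**Lemma 4** (Erasure). *If $27w^3\le\epsilon$, the unique robust model for (11) is $f_{\rm R}(t,z)=g(t)$.*

*Proof.* We first show that the monotone transport from $\nu$ to $\nu_a$ moves points by at most $\eta=27w^3$. The function $\nu_a/\nu-1$ has period $2\pi w$ and mean zero over a period. Since $|\psi|\le5/4$, its absolute value is at most $e^{5w^2/2}-1\le3w^2$. It therefore has a primitive $H$ with $|H|\le3\pi w^3$.

Let $\Phi$ and $\Phi_a$ be the distribution functions of $\nu$ and $\nu_a$. For $y\le0$, using that $\nu$ is nondecreasing on $(-\infty,0]$,
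$$|\Phi_a(y)-\Phi(y)|=\Big|\nu(y)H(y)-\int_{-\infty}^y\nu'H\Big|\le6\pi w^3\nu(y).$$
Integrating over the right tail gives the same bound for $y\ge0$. Each of $\Phi(y+\eta)-\Phi(y)$ and $\Phi(y)-\Phi(y-\eta)$ is at least
$$\eta e^{-w\eta}\nu(y)\ge27e^{-1/3}w^3\nu(y)>6\pi w^3\nu(y).$$
Thus $\Phi(y-\eta)\le\Phi_a(y)\le\Phi(y+\eta)$, which proves the claim.

It follows that $P_\pm$ can be moved, with $\ell_\infty$ displacement at most $\epsilon$, to the measure $P'_\pm$ with density $q(t)\sigma(\pm g(t))\prod_i\nu(z_i)$. The log-odds of $P'_\pm$ are $g(t)$. For every $f$,
$$\mathcal R_\epsilon(f)\ge\int\ell(f)\,dP'_++\int\ell(-f)\,dP'_-\ge\int\ell(g)\,dP'_++\int\ell(-g)\,dP'_-=\mathcal R_\epsilon(g),$$
where the equality follows from (10). So $g$ is a minimizer. By strict convexity, every minimizer $f$ equals $g$ almost everywhere.

It remains to exclude differences on null sets. Let $u_f,v_f$ and $u_g,v_g$ be the infima and suprema of $f$ and $g$ over $\epsilon$-cubes. Since $g$ is continuous and $f=g$ almost everywhere, $u_f\le u_g$ and $v_f\ge v_g$. The risks are equal, so both inequalities are equalities almost everywhere. For any $m=(t,z)$ we thus have $u_g(x)\le f(m)\le v_g(x)$ for almost every $x$ in the $\epsilon$-cube about $m$. By continuity this holds for every such $x$. Taking $x=(t\pm\epsilon\chi(t),z)$ and using (10) gives $f(m)=g(t)$. ∎

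Below we write
$$K=kw^2,\qquad Q(z)=w^2\sum_i\sin^2(z_i/w)\in[0,K].$$

### A.5 Proof for Theorem 2

**Upper bound.** The map $\xi\mapsto\xi/(\lambda+\|\xi\|^2)$ is $(1/\lambda)$-Lipschitz and has norm at most $1/(2\sqrt\lambda)$. On $\mathcal N$ we therefore have
$$\|\zeta_{\rm R}-\zeta_{\rm NR}\|\le\frac{\Delta}{2\sqrt\lambda}+(s+B)\max\{\lambda^{-1},\lambda^{-1/2}\}\sqrt\Gamma .$$
Square this inequality, integrate, and apply Theorem 1.

**Lower bound.** In (11) take
$$g(t)=t,\qquad\chi=1,\qquad a=0,\qquad q(t)=\sigma(t)\sigma(-t),\qquad w=\epsilon^{1/3}/3 .$$
Then $\theta/18\le K\le\theta/9$, and $f_{\rm R}=t$ by Lemma 4.

The functions $\log q_\pm$ have first derivatives bounded by $2$ and second derivatives bounded by $1$. Thus $\|\nabla V_\pm\|\le2+2\sqrt K\le3$. The Hessians are diagonal, with entries at most $1+2w^2$ in absolute value. So the population is $3$-regular.

We have
$$f_{\rm NR}=\log\frac{q_+(t)}{q_-(t)}+w^2\sum_i\cos\frac{z_i}w-k\log Z(0).$$
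Hence $|f_{\rm NR}-t|\le4\epsilon+2K\le5\theta\le B/4$, and $\mathcal N$ contains the slab $-3B/4\le t\le-B/4$. The $P_-$-mass of this slab is bounded below by a positive constant depending only on $B$.

Now $\|\nabla_zf_{\rm NR}\|^2=Q\le1$, while $\nabla_zf_{\rm R}=0$. On the slab this gives
$$\Gamma\ge Q,\qquad\|\zeta_{\rm R}-\zeta_{\rm NR}\|^2\ge\frac{s^2Q}{(\lambda+36)^2}.$$
Given the negative label, $z$ is independent of $t$ and $Q$ has mean $K/2\ge\theta/36$. Both lower bounds follow. ∎

### A.6 Proof for Theorem 3

(a) By Lemma 1,
$$f_{\rm R}(x+\zeta_{\rm R})\ge f_{\rm NR}(x+\zeta_{\rm NR})-2L\|\zeta_{\rm R}-\zeta_{\rm NR}\|-\Delta .$$
The event in question therefore implies $2L\|\zeta_{\rm R}-\zeta_{\rm NR}\|+\Delta\ge\tau$. Apply Markov's inequality to the square and use (3).

(b) Following the unit vector field $\nabla f_{\rm NR}/\|\nabla f_{\rm NR}\|$ for time $\rho$ moves a point by at most $\rho$ and raises $f_{\rm NR}$ by at least $\gamma\rho$. By Lemma 1 it raises $f_{\rm R}$ by at least $\gamma\rho-2\Delta$. Repeating this step reaches acceptance. Following the field for time $\Delta/\gamma$ takes a point accepted by either model to a point accepted by the other, which gives the cost bound. ∎

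### A.7 Proof for Theorem 4

**Step 1: the population.** Put $R=1/\delta$. Choose a smooth function $g$ with the following properties:

- $g(t)=t$ for $t\le-R-8$ and for $t\ge-1$.
- $g=-R$ on $[-R-7,-R-6]$, and $g=-R-1$ on $[-3,-2]$.
- $g'<0$ on $(-R-6,-3)$, and $g'\ge0$ elsewhere.

In particular, $g(t)>0$ exactly when $t>0$.

Choose a smooth $\chi:\mathbb R\to[-1,1]$ that varies only within the middle halves of the two plateaus, equals $-1$ between these middle halves, and equals $1$ on the two outer rays. For $\epsilon\le1/8$, the function $g$ on $[t-2\epsilon,t+2\epsilon]$ is constant if $t$ lies in one of the middle halves. Otherwise it is monotone there, in the direction given by $\chi(t)=\pm1$. This proves (10). The maps $t\pm\epsilon\chi(t)$ are increasing diffeomorphisms for small $\epsilon$.

Let $I=[-R-5,-R-4]$. Choose a smooth, positive, even density $q$ that is a multiple of $e^{-|t|}$ for large $|t|$ and gives $I\cup(-I)$ mass at least $1-\delta/10$.

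Let $G\ge1$ bound the absolute values of $t-g(t)$ and its first two derivatives. Let $K\ge8G$ be a constant, to be fixed in Step 4, and set
$$a(t)=\frac{t-g(t)}K,\qquad w=\sqrt{K/k},\qquad C=27(2K)^{3/2}.$$
Then $27w^3\le Cd^{-3/2}\le\epsilon$, and $w\to0$. For large $d$, Lemma 4 gives $f_{\rm R}(t,z)=g(t)$. All limits below are taken as $d\to\infty$ with $K$ fixed.

**Step 2: the non-robust model.** By definition,
$$q_\pm(t\pm\epsilon\chi(t))\,(1\pm\epsilon\chi'(t))=q(t)\sigma(\pm g(t)).$$
The logarithm of the right side has bounded derivatives of orders one to three, and $\chi'$ has compact support. Hence $\log q_\pm-\log(q\,\sigma(\pm g))$ tends to zero uniformly, together with its first two derivatives.

The function $\psi$ is affine in $a$ and has mean $-a$ over a period. So $\log Z(a)+w^2a$ and its first two derivatives in $a$ are $O(w^4)$. Since $kw^4\to0$ and $g+Ka=t$, we get
$$f_{\rm NR}(t,z)=t+w^2\sum_i\psi(a(t),z_i/w)+\kappa(t),\tag{12}$$
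where $\kappa,\kappa',\kappa''\to0$ uniformly. Differentiating,
$$\partial_tf_{\rm NR}=1-2a'Q+\kappa',\qquad\partial_{z_i}f_{\rm NR}=-w\sin(z_i/w)\big(1+4a\cos(z_i/w)\big).$$
Because $|a|\le1/8$,
$$Q/4\le\|\nabla_zf_{\rm NR}\|^2\le9Q/4 .\tag{13}$$
If $Q\ge1$, then $\|\nabla f_{\rm NR}\|\ge1/2$ by (13). If $Q\le1$, then $\partial_tf_{\rm NR}\ge1/2$ for large $d$, because $|a'|\le1/8$. So $\|\nabla f_{\rm NR}\|\ge1/2$ everywhere.

In the Hessian of $f_{\rm NR}$, the $tt$ entry is at most $2G+o(1)$ in absolute value. The $zz$ block is diagonal, with entries at most $3/2$ in absolute value. The mixed column has norm at most $2|a'|w\sqrt k\le2G$. Therefore, for large $d$,
$$\|\nabla^2f_{\rm NR}\|\le\Lambda:=4G+2,\tag{14}$$
and $\Lambda$ does not depend on $K$. Gradient ascent with step size $\eta\le1/\Lambda$ gains at least $\eta/8$ per step, so it reaches acceptance from every point.

The function $\sum_i\log\nu(z_i)$ has gradient norm at most $\sqrt K$ and Hessian norm at most $2w^2$. Also $\|\nabla f_{\rm NR}\|\le2+2G+2\sqrt K$. Thus $V_-$ and $V_+=V_-+f_{\rm NR}$ satisfy the regularity bounds with an $L$ that is independent of $d$ and $\epsilon$.

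**Step 3: typical individuals.** Given $t$ and the label, the phases $z_i/w$ are independent. Modulo $2\pi$, each has density $1+O(w^2)$ relative to the uniform law. The conditional means of $Q$ and $w^2\sum_i\psi(a(t),z_i/w)$ are therefore $K/2+o(1)$ and $-Ka(t)+o(1)$. Their conditional variances are $O(kw^4)=o(1)$. All these estimates are uniform in $t$. By (12),
$$Q\to K/2\quad\text{and}\quad f_{\rm NR}-f_{\rm R}\to0\qquad\text{in probability under }P.$$

Define
$$U=\{(t,z):t\in I,\ |f_{\rm NR}-f_{\rm R}|\le1/2,\ Q\ge4K/9\}.$$
Both models reject $U$, since $g\le-R<-1$ on $I$. Both accept every point with $t\in-I$ and $|f_{\rm NR}-f_{\rm R}|\le1/2$. The joint law of $t$ and the label converges in total variation to $q\,\sigma(\pm g)$. Hence $P(U)\ge1/2-\delta/20-o(1)$, and the individuals outside $U$ who are rejected by either model have mass at most $\delta/10+o(1)$. This proves the claims about $U$.

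The error of $f_{\rm R}$ is at most $e^{-R}+\delta/10+o(1)<\delta$. The error of $f_{\rm NR}$ is no larger, because it is the Bayes classifier. Finally, $\ell$ is $1$-Lipschitz and $f_{\rm NR}$ is $2L$-Lipschitz, so
$$\mathcal R_\epsilon(f_{\rm NR})-2L\epsilon\sqrt d\le\mathcal R_0(f_{\rm NR})\le\mathcal R_0(f_{\rm R})\le\mathcal R_\epsilon(f_{\rm R}).$$
This proves (a).

**Step 4: non-robust recourse.** For $x\in U$ we have $0<s-f_{\rm NR}(x)\le s_1:=s+R+2$. By (13), $\|\nabla f_{\rm NR}(x)\|^2\ge K/9$. Formula (1), Taylor's theorem and (14) give
$$\|\zeta_{\rm NR}\|\le\frac{3s_1}{\sqrt K},\qquad f_{\rm NR}(x+\zeta_{\rm NR})\ge s-\frac{9\lambda s_1}K-\frac{9\Lambda s_1^2}{2K}.$$
Neither $s_1$ nor $\Lambda$ depends on $K$. Fix $K$ so large that the first bound is at most $\delta$ and the second is at least $s/2$. Together with Step 2, this proves (b).

**Step 5: robust recourse.** Let $x=(t,z)\in U$. The robust model accepts only points whose first coordinate is positive, so $c_{\rm R}(x)=|t|\ge R$.

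Since $g'(t)<0$, the recourse (1) decreases the first coordinate for every positive target and penalty. It is therefore invalid.

Finally, $g<g(t)$ throughout $(t,-2]$, an interval of length at least $R+2$. Any sequence from $x$ to acceptance with steps of length at most $R$ has a point whose first coordinate lies in that interval. The score there is below $f_{\rm R}(x)$, so no $R$-local recourse exists. This proves (c). ∎

## Appendix B: Broader Impact and Limitations

Our results are theoretical and concern exact population minimizers over all functions. This idealization of a wide network differs from the finite-sample kernel regression used by Krishna et al., and we make no claim about that estimator. Some requirement of high optimization accuracy is unavoidable in Theorem 4, because at the critical radius the non-robust model is itself within $O(1/d)$ of optimal.

The lower bounds are worst-case constructions that depend on $d$ and $\epsilon$. They do not show that the same mechanism causes the losses seen on benchmark datasets. The upper bounds require smooth positive densities and so exclude categorical features. Theorem 3 covers closed-form SCFE and local search at scales above $2\Delta/\gamma$. It does not cover long runs of infinitesimal gradient steps, which could enter the small exceptional set allowed by Theorem 1.
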